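# Finding One of the Top-k for a Uniformly Random Ranking Can Take Ω(n/k) Questions with Four Attributes, but Not with Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In interactive search for one of the top-k (IST), a user with an unknown nonnegative linear utility compares pairs of tuples until the system can name one of the user's k best. For n tuples with d attributes, Wang, Wong and Xie state a bound of $O(cd\log n)$ expected questions, where c bounds how far the distribution of the user's ranking exceeds the uniform distribution on realizable rankings. We determine how many questions this model requires on worst-case datasets, whenever n/k exceeds an absolute constant.

With three attributes, the optimum for always-correct algorithms is $\Theta(c\log(1+\frac{n}{ck}))$. The upper bound needs no general position assumption. With four or more attributes, no algorithm has a logarithmic bound, even for c = 1. There are datasets on which succeeding with probability 1/2 for a uniformly random ranking takes $\Omega(n/k)$ expected questions. Random sampling, which never reads the attributes, matches this. The hard datasets use high-precision coordinates, but they form an open set and contain no dominated tuple.

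**KEYWORDS:** top-k query; user interaction; average-case lower bounds; arrangements

## 1 INTRODUCTION

A shopper choosing a laptop can rarely give numerical weights for price, speed and battery life, but can easily pick the better of two models. Wang, Wong and Xie [16] formalized this situation as problem IST. The system shows pairs of tuples from a dataset and must return one of the user's top-k tuples after as few questions as possible.

For two attributes, they show that $O(\log(2n/k))$ questions suffice for every user. For more attributes, they turn to the average case. Their Theorem 5.7 states that algorithm RH asks $O(cd\log n)$ questions in expectation, and $O(d\log n)$ if all realizable rankings are equally likely. The bound is presented as valid for arbitrary datasets and as optimal for fixed d.

Three things are left to settle. The bound does not decrease with k. It is not clear whether c must multiply the logarithm. Most importantly, the proof treats a dataset with the largest possible number of rankings as the worst case. A dataset with fewer rankings could have nearly all of them in places that are hard to search.

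Our contributions are as follows.

- Firstly, for d = 3 we give an always-correct algorithm, *3D-WS*, that asks $O(c\log(1+\frac{n}{ck}))$ expected questions on every dataset. It knows neither the distribution nor c.
- Secondly, we prove a matching lower bound for always-correct algorithms, for every $c\ge1$ and $n\ge1024k$.
- Thirdly, for every $d\ge4$ and large n/k, we construct datasets on which success probability 1/2 costs $\Omega(n/k)$ expected questions under the exactly uniform distribution. For $d\ge5$, the success probability with Q questions is $O(k(Q+1)/n)$ for every Q. On these datasets, no algorithm beats random sampling by more than a constant factor at any budget.

Section 2 discusses related work and Section 3 defines the model. Sections 4 and 5 treat three and higher dimensions. Section 6 concludes, and the appendix contains the full proofs.

## 2 RELATED WORK

Earlier results fall into two groups: *worst-case* and *average-case*.

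Worst-case linear lower bounds are known for related tasks. Dasgupta [10] uses points on a circle for learning halfplanes. Jamieson and Nowak [11] use a parabola to obtain a ranking whose cell has n − 1 sides. Kane et al. [12] show that comparisons need not help to learn halfspaces in three dimensions. We borrow two devices from these works: tangents to a convex curve, and rapidly growing scales that make a comparison reveal only one sign. These results show that hard targets exist, whereas we need them to make up almost all rankings. High precision is unavoidable in such examples, because few comparisons suffice on data of small bit complexity [8, 12].

The average-case model, including the parameter c, comes from [11], where preferences range over the whole space. Kumar et al. [13] study the analogous model for hyperplane arrangements. Bodini [5] recently showed that a uniformity lemma of [11], also used in [16], is false. He proved that procedures inserting the items in random order can need $\Omega(d^{3/2}\log n)$ comparisons to learn the whole ranking, and he found their exact logarithmic cost on random configurations.

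To our knowledge, earlier lower bounds for uniformly random rankings are all logarithmic in fixed dimension. Ours is linear in n/k, applies to all algorithms, and concerns a single output tuple. It relies on a feature of the database setting: nonnegative weights confine the user to a simplex. Table 1 summarizes the bounds.

| d | Distribution | Correctness | Expected questions |
|---|---|---|---|
| 2 | any | always | $O(\log\frac nk)$ [16] |
| 3 | c-bounded | always | $\Theta(c\log(1+\frac n{ck}))$ |
| ≥ 4 | uniform | probability 1/2 | $\Theta(\frac nk)$ |
| ≥ 4 | uniform | always | $\Omega(\frac nk)$; $O(\frac{dn}k\log\frac nk)$ by ε-nets [4] |

**Table 1: Bounds on worst-case datasets, for large n/k**

## 3 PROBLEM DEFINITION

The dataset D consists of n distinct points in $(0,1]^d$. The user has a vector u in the *utility space* $U=\{u\ge0:\sum_i u[i]=1\}$ and ranks points p by $u\cdot p$. A *question* shows two points of D and reveals the better one.

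The hyperplanes $u\cdot p=u\cdot q$ cut the interior of U into open *cells*, one for each realizable strict ranking. Let N be the number of cells. A *prior* is a distribution on them. It is *c-bounded* if every cell has probability at most $c/N$, so c = 1 gives the uniform prior.

**Problem 1 (Average-case IST).** *The user's ranking is drawn from a c-bounded prior. Return one of its first k points, minimizing the expected number of questions.*

Algorithms may be randomized. An algorithm is *exact* if it is correct with probability 1 on every ranking. Our lower bounds allow unlimited computation and knowledge of the prior. All implicit constants are absolute.

We describe hard datasets as affine functions on a simplex K of dimension at most d − 1. Take an affine map φ that sends the vertices $e_1,\dots,e_d$ of U onto the vertices of K. A function f gives the point $p[i]=f(\varphi(e_i))$, and then $u\cdot p=f(\varphi(u))$. A common positive scaling and shift moves all points into $(0,1)^d$ without changing any ranking.

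## 4 3D ALGORITHM

### 4.1 Preliminary

Here U is a triangle. Let H be the set of distinct lines $u\cdot p=u\cdot q$ that meet its interior. One question reveals the user's side of any line of H. A *vertex* is a crossing point in the interior of U.

Many lines may pass through one vertex, so crossing pairs can far outnumber cells. To handle this, every line that has a vertex selects one as its *anchor*. Two lines form a *regular pair* if they cross at a vertex that is the anchor of neither. Let Y(S) count the regular pairs within $S\subseteq H$.

**Lemma 4.1.** *The anchors can be chosen so that $Y(H)=O(N)$.*

*Proof Sketch.* Minimize Y(H) and apply Székely's crossing-number method [15]. □

Fix such anchors, and write |R| for the number of sides of a polygon R. The next lemma is an output-sensitive form of the classical sum-of-squares consequence of the zone theorem [2, 6].

**Lemma 4.2.** *For every $S\subseteq H$, the regions R into which S cuts U satisfy $\sum_R|R|^2=O(1+|S|+Y(S))$.*

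### 4.2 Weighted Sampling

Let $w_h$ be 4 plus the number of regular pairs containing h. For $N^{-1/2}\le\tau\le1$, sample each line independently with probability
$$\pi_h(\tau)=\min\{\tau,\ \tau^2w_h\}.$$
For a cell F, let R(F) be the open region of the sample that contains F.

**Lemma 4.3.** *Put $\sigma=\tau\sqrt N$. Then:*

1. *$\mathbb E|R(F)|=O(\sigma)$ for every F.*
2. *$\frac1N\sum_F\mathbb E|R(F)|=O(1)$.*
3. *$\frac1N\sum_F\Pr[x\in R(F)]=O(1/\sigma)$ for every point x.*

*Proof Sketch.* Following Clarkson and Shor [7], charge each cell to at most two lines and condition on their being sampled. □

### 4.3 User Interaction

Matoušek, Seidel and Welzl [14] proved that any n points in $\mathbb R^3$ have a subset of size $O(1/\varepsilon)$ that meets every halfspace containing at least εn of the points. Taking $\varepsilon=k/n$ gives a set $A\subseteq D$ of size $m=O(n/k)$ that meets every top-k set. It is a rank-regret representative in the sense of [3], and it suffices to find its best point.

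Divide U into at most m convex *partitions* according to the best point of A. A *junction* is an interior point where at least three partitions meet. By planarity there are at most 6m junction–partition incidences. Let ν(R) count those whose junction lies in R.

**Lemma 4.4.** *If u is known to lie in an open convex polygon $R\subseteq U$, the best point of A can be found with $O(|R|+\nu(R)+\log m)$ questions.*

*Proof Sketch.* The partition boundaries that cross R completely define a tree with at most |R| leaves. Search this tree, then compare the remaining candidates. □

The algorithm refines R by asking only about sampled lines whose answer is still unknown, as in selective sampling [9].

**Algorithm 1: 3D-WS**

1. Draw independent uniform numbers $\xi_h\in[0,1]$ for $h\in H$. Let R be the interior of U.
2. For $i=0,\dots,L=\lceil\log_2m\rceil$:
   - Set $\tau_i=\min\{1,2^i/\sqrt N\}$ and $S_i=\{h:\xi_h\le\pi_h(\tau_i)\}$.
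   - Ask about each line of $S_i$ that cuts R.
   - Replace R by the region of $S_i$ containing the user.
3. Return the best point of A, using Lemma 4.4.

**Theorem 4.5.** *3D-WS is exact. On every 3-dimensional dataset and under every c-bounded prior, it asks $O(c\log(1+\frac n{ck}))$ expected questions.*

*Proof Sketch.* Iteration i costs $O(\min\{2^i,c\})$, and few junctions remain in the final region. □

**Theorem 4.6.** *For all $c\ge1$ and $n\ge1024k$, there are a 3-dimensional dataset of n points and a c-bounded prior on which every exact algorithm asks $\Omega(c\log(1+\frac n{ck}))$ expected questions.*

*Proof Sketch.* The top points form a hidden interval. Finding an interval of length λ costs $\Omega(n/\lambda)$, and each length between k and $\Theta(n/c)$ can be given probability $\Omega(c/n)$. □

**Corollary 4.7.** *For d = 3 and $n\ge1024k$, 3D-WS is asymptotically optimal among exact algorithms in n, k and c simultaneously.*

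## 5 HIGH DIMENSIONAL LOWER BOUND

We build T small *pockets* of the utility space that together hold almost all rankings. Each question, and each output, will be relevant to only O(k) pockets.

### 5.1 Preliminaries

Let r = 3 if d = 4, and r = 4 if $d\ge5$. Fix an integer T with $k\le T\le n/12$. In $\mathbb R^r$, with coordinates $(x,z,y_3,\dots,y_r)$, define
$$\ell_j=2jx-j^2-z,\qquad \ell_{T+j}=\ell_j+k^2+\tfrac12\qquad(1\le j\le T).$$

No three of these 2T functions vanish together. Indeed, if members a and b of one family vanish, its j-th member equals $-(j-a)(j-b)$. Then no third member of that family vanishes, and no member of the other family is an integer.

At $(x,z)=(i,i^2)$, for an integer $1\le i\le T$, we have $\ell_j=-(i-j)^2$. The function $\ell_{T+j}$ is positive there if $|i-j|\le k$ and negative otherwise.

Choose a simplex K whose interior contains $[-25(T+1)^2,25(T+1)^2]^r$. Choose it with a unique vertex of minimum x-coordinate $x_*$, and so that no $\ell_j$ vanishes at that vertex. Take $x_0\in(x_*,0)$ such that no $\ell_j$ vanishes on $K_0=K\cap\{x\le x_0\}$.

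Call j *active* at a point if $|\ell_j|<\eta$. For $1\le i\le T$, pocket i is
$$P_i=\{|\ell_i|<\eta,\ |x-i|<\eta\}\cap K.$$
By compactness, we can fix $\eta\in(0,\frac12)$ so small that:

- **(a)** At most two indices are active at any point of K, and none is active on $K_0$.
- **(b)** On $P_i$, every $j\ne i$ is inactive, and $\ell_j$ has the same sign as at $(i,i^2)$.
- **(c)** Every $\ell_j$ takes values above η and below −η on K.

### 5.2 The Dataset

Let M be sufficiently large, and put $y_1=y_2=0$. The dataset has 2T + 1 *levels*.

- **Rulers (level 0).** There are $s=n-(r+1)T\ge n/2+1$ functions $\delta(2\theta_tx-\theta_t^2)$. The numbers $\theta_t\in(x_*,x_0)$ are distinct and have distinct pairwise sums. The factor δ > 0 keeps all values on K within [−1, 1]. Rulers cross at distinct x-values inside $K_0$, and have one fixed order for $x\ge x_0$.
- **Probes (levels $1\le j\le T$).** Level j consists of
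$$f_{j,a}=aM^{2j}\ell_j+a^2M^{2j-1}(x-j)+y_a,\qquad a=1,\dots,r.$$
- **Prizes (levels $T<j\le2T$).** Level j is the single function $M^{2j}\ell_j$.

**Lemma 5.1.** *At every point of K:*

1. *If $j\ge1$ is inactive and $\ell_j>0$, then level j beats all lower levels, and within it a larger a wins. If j is inactive and $\ell_j<0$, all these comparisons are reversed.*
2. *If $1\le j\le T$ and $|x-j|\ge\eta$, then every probe of level j, with at most one exception, either beats all lower levels or loses to all of them.*

**Example 5.2.** Let k = 1 and T = 5. At $(x,z)=(3,9)$, the values of $\ell_1,\dots,\ell_5$ are −4, −1, 0, −1, −4. Those of $\ell_6,\dots,\ell_{10}$ are −2.5, 0.5, 1.5, 0.5, −2.5. So every ranking in pocket 3 begins with the prizes of levels 9, 8 and 7. Only the probes of level 3 move within this pocket.

### 5.3 Counting Rankings

**Lemma 5.3.** *Each pocket realizes at most $n^r$ rankings, and the pockets together realize at least $T(n/2)^r$. The rest of K realizes $O(T^2n^2)$ rankings.*

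*Proof Sketch.* In a pocket, r probes move independently among the rulers. Outside the pockets and $K_0$, there are $O(T^2)$ sign patterns, and in each at most two points move freely. □

### 5.4 Summary

**Theorem 5.4.** *There is an absolute constant C with the following property. For all $d\ge4$, $n\ge k\ge1$ and $\varepsilon\in(0,1)$, there is a nonempty open set of n-point datasets, none with a dominated point, on which the following holds for every algorithm and every $Q\ge0$. Under the uniform prior, the probability of returning a top-k point within Q questions is at most*
$$\varepsilon+\frac{Ck(Q+1)}{\varepsilon n}\quad\text{if }d=4,\qquad\qquad\frac{Ck(Q+1)}n\quad\text{if }d\ge5.$$

*Proof Sketch.* In all but $O(k(Q+1))$ pockets, a deterministic algorithm receives the same answers and fails. □

**Corollary 5.5.** *Let $d\ge4$ and let n/k exceed an absolute constant. Under the uniform prior on a worst-case dataset, success probability 1/2 takes $\Theta(n/k)$ expected questions. The lower bound holds in particular for exact algorithms.*

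Hence no algorithm attains the bound of [16, Theorem 5.7] on arbitrary datasets. Since the hard datasets form an open set, assuming general position does not help. They have only $O(n^{r+1})$ rankings, so the corollary does not address a version of that theorem restricted to datasets with the maximum number of rankings.

## 6 CONCLUSION

For a uniformly random ranking, IST takes $O(\log(2n/k))$ expected questions with three attributes and can take $\Omega(n/k)$ with four. In three dimensions we also determined the cost of a nonuniform prior up to a constant factor. From four dimensions on, a logarithmic guarantee needs a further assumption, such as bounded precision. For exact algorithms with $d\ge4$, the bounds in Table 1 still differ by a factor of $d\log(n/k)$.

## REFERENCES

[1] M. Ajtai, V. Chvátal, M. Newborn, E. Szemerédi. 1982. Crossing-free subgraphs. *Ann. Discrete Math.* 12.

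[2] B. Aronov, J. Matoušek, M. Sharir. 1994. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory A* 65.

[3] A. Asudeh, A. Nazi, N. Zhang, G. Das, H. V. Jagadish. 2019. RRR: Rank-regret representative. *SIGMOD*.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

[5] O. Bodini. 2026. The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the O(d log n) bound. arXiv:2612.05600.

[6] B. Chazelle, L. Guibas, D. T. Lee. 1985. The power of geometric duality. *BIT* 25.

[7] K. Clarkson, P. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

[8] V. Cohen-Addad et al. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[9] D. Cohn, L. Atlas, R. Ladner. 1994. Improving generalization with active learning. *Machine Learning* 15.

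[10] S. Dasgupta. 2004. Analysis of a greedy active learning strategy. *NIPS*.

[11] K. Jamieson, R. Nowak. 2011. Active ranking using pairwise comparisons. *NIPS*.

[12] D. Kane, S. Lovett, S. Moran, J. Zhang. 2017. Active classification with comparison queries. *FOCS*.

[13] A. Kumar, A. Singla, Y. Yue, Y. Chen. 2020. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677.

[14] J. Matoušek, R. Seidel, E. Welzl. 1990. How to net a lot with little: small ε-nets for disks and halfspaces. *SoCG*.

[15] L. Székely. 1997. Crossing numbers and hard Erdős problems in discrete geometry. *Combin. Probab. Comput.* 6.

[16] W. Wang, R. C.-W. Wong, M. Xie. 2021. Interactive search for one of the top-k. *SIGMOD*.

## Appendix A PROOFS

**Proof of Lemma 4.1.** Let $\mu_v$ count the lines through vertex v that are not anchored at v. Choose the anchors to minimize $Y=Y(H)=\sum_v\binom{\mu_v}2$. Moving a line's anchor from $v'$ to another of its vertices v changes Y by $\mu_{v'}-(\mu_v-1)$. Minimality therefore gives $\mu_{v'}\ge\mu_v-1$.

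We may assume $Y\ge N$. Let $V_t=\{v:\mu_v\ge t\}$. Each vertex is the lowest corner of a different cell, in a generic direction, so $|V_t|\le N\le Y$.

Fix $t\ge2$, and consider the lines that have a non-anchor vertex in $V_t$. Their anchors lie in $V_{t-1}$. On each such line, join consecutive vertices of $V_{t-1}$. A line with j non-anchor vertices in $V_t$ receives at least j edges. We thus obtain a simple graph on $V_{t-1}$ with at least $t|V_t|$ edges. Edges cross only at vertices outside $V_{t-1}$, so the lines of two crossing edges form a regular pair. Hence at most Y pairs of edges cross.

The crossing lemma [1] states that a simple straight-line graph with a vertices and $b\ge4a$ edges has at least $b^3/(64a^2)$ crossing pairs. Since $|V_{t-1}|\le Y$, it gives
$$t|V_t|\le4|V_{t-1}|^{2/3}Y^{1/3}.$$
By induction, $|V_t|\le2^{12}Y/t^3$. With $t_0=2^{13}$,
$$Y=\sum_{t\ge2}(t-1)|V_t|\le t_0^2N+2^{12}Y/t_0=t_0^2N+Y/2.\qquad\square$$

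**Proof of Lemma 4.2.** Let $m_v$ lines of S pass through vertex v. Inserting lines one at a time shows that the number of regions is
$$1+|S|+\sum_v\max\{m_v-1,0\}\le1+2|S|+Y(S).$$
For the inequality, anchored lines contribute at most |S| to the sum, and $j-1\le\binom j2$ for the remaining j lines at each vertex. Splitting a region adds at most four sides, so $\sum_R|R|=O(1+|S|+Y(S))$.

Fix a corner e of U. Let $E_e(R)$ be the set of lines of S that support a side of R and strictly separate R from e. Every line of S has a corner of U strictly on each side, so $|R|\le3+\sum_e|E_e(R)|$. It suffices to bound $\sum_R|E_e(R)|^2$.

Apply a projective map that sends e to vertical infinity and U to a half-strip open upward. Then $E_e(R)$ consists of the lines of the upper boundary of R, which we call its *ceiling*. Their slopes decrease from left to right. Any two of them cross vertically above a point of R, and hence inside U.

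Fix lines g and h, where g has the larger slope, and suppose that several regions have both on their ceiling. Let R be the one whose side on g is leftmost, and let R′ be another. We claim that g is the first ceiling line of R′.

Otherwise, let g′ be the preceding ceiling line of R′. It meets g at the left end of the side of R′ on g. The side of R on g lies to the left of that point, so its interior is above g′. The side of R on h lies to the right of $g\cap h$, where $h<g<g'$. Thus g′ cuts R, a contradiction.

Now count the triples $(R,g,h)$ in which g precedes h on the ceiling of R and g is not first. By the claim, each pair occurs at most once, so regular pairs give at most Y(S) triples. In every other triple, one line passes through the anchor of the other. A point lies on at most two side lines of a convex polygon, so there are at most $\sum_R|R|$ such triples. A ceiling with $j\ge1$ lines gives $\binom{j-1}2$ triples, and the lemma follows. □

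**Proof of Lemma 4.3.** Let S be the sample. By Lemma 4.1, $\sum_hw_h=O(N)$. Hence $\mathbb E|S|$ and $\mathbb EY(S)$ are both $O(\sigma^2)$, and Lemma 4.2 gives
$$\mathbb E\sum_R|R|^2=O(\sigma^2),\qquad\mathbb E\max_R|R|=O(\sigma).\tag{1}$$
This proves part 1.

Fix a generic vertical direction. For each cell F, consider its lowest corner v and its two sides at v. Define B(F) by the first rule that applies.

- If both sides lie on the boundary of U, let $B(F)=\emptyset$. At most one cell is of this kind.
- If a side lies on a line $h\in H$ that meets the boundary of U at v or is anchored at v, let $B(F)=\{h\}$. Each line receives at most four cells in this way.
- In the remaining cases the sides lie on a regular pair {g, h}, which determines F. If one of the two, say h, has $\pi_h=\tau^2w_h$, let $B(F)=\{h\}$.
- Otherwise let $B(F)=\{g,h\}$. Then $\pi_g=\pi_h=\tau$.

Whichever value $\pi_h$ takes, at most $4\pi_h/\tau^2$ cells have $B(F)=\{h\}$.

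Let $R^\circ(F)$ be the region of $S\setminus B(F)$ containing F. It is independent of the event $B(F)\subseteq S$. It contains R(F), and $|R(F)|\le|R^\circ(F)|+2$. When $B(F)\subseteq S$, the lines of B(F) cut $R^\circ(F)$ into regions of S. Charge $1/\Pr[B(F)\subseteq S]$ to each of these pieces.

We bound the total charge on a region R of S.

- If $B(F)=\{h\}$, each piece has a side on h. These charges total at most $4|R|/\tau^2$.
- If $B(F)=\{g,h\}$, both lines cut $R^\circ(F)$, and they meet at the point v of its closure. So each piece has v as a corner, with an incident side on g or h. Given a corner of R and an incident side, at most two cells F fit this description. These charges also total at most $4|R|/\tau^2$.
- The cell with $B(F)=\emptyset$ charges at most 1.

Let ψ be a nonnegative function whose value on a polygon is at most the sum of its values on the pieces. By independence,
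$$\sum_F\mathbb E\,\psi(R^\circ(F))\le\frac9{\tau^2}\,\mathbb E\sum_R|R|\,\psi(R).$$
Taking $\psi(R)=|R|$ and using (1) proves part 2.

For part 3, choose x′ in a cell whose closure contains x. Every open region containing x also contains x′. Take ψ(R) to be the indicator of $x'\in R$. By (1), the right side is $O(\sigma/\tau^2)=O(N/\sigma)$. □

**Proof of Lemma 4.4.** Call an edge between two partitions a *chord* if it meets R and has no endpoint in R. One question reveals the user's side of a chord. Chords are disjoint inside R, so they cut R into at most m pieces whose adjacency graph is a tree. Each leaf piece contains its own corner of R, strictly on its side of its chord. Thus there are at most |R| leaves.

At most 3|R| tree edges touch a node of degree three or more. Ask about these chords. The remaining candidate pieces form a path, and binary search finds the user's piece in $\lceil\log_2m\rceil$ questions.

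If this piece meets only one partition, we are done. Otherwise, each partition meeting it has an edge that passes through the piece. That edge is not a chord, so it ends at a junction in R. At most ν(R) candidates remain, and a tournament finds the best. □

**Proof of Theorem 4.5.** The algorithm always returns the best point of A, so it is exact.

Fix the user's cell F, and let $R_i$ be its region after iteration i. Iteration 0 costs $\mathbb E|S_0|=O(1)$. Let $\mathcal E_h$ be the event that h cuts the region of $S_i\setminus\{h\}$ containing F. This event is independent of $\xi_h$. Since $\pi_h(\tau_{i+1})\le4\pi_h(\tau_i)$, the expected cost of iteration i + 1 is at most
$$\sum_h3\pi_h(\tau_i)\Pr[\mathcal E_h]=3\sum_h\Pr[h\text{ supports a side of }R_i]\le3\,\mathbb E|R_i|.$$
Averaging over a c-bounded prior, parts 1 and 2 of Lemma 4.3 give $\mathbb E|R_i|=O(\min\{2^i,c\})$.

If $\tau_L=1$, all lines are sampled and $\nu(R_L)=0$. Otherwise, part 3 gives $\mathbb E\nu(R_L)=6m\cdot O(c2^{-L})=O(c)$. Also $\nu(R_L)\le6m$ always. By Lemma 4.4, the total expected cost is
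$$O\Big(\sum_{i=0}^L\min\{2^i,c\}+\min\{m,c\}+\log m\Big)=O\big(c\log(1+m/c)\big).$$
Finally, $m=O(n/k)$. □

**Proof of Theorem 4.6.** First suppose that $c\le n/(1024k)$. Put $T=\lfloor n/2\rfloor$ and $s=n-T$. Level 0 consists of the constants $t/(s+1)$ for $1\le t\le s$. For $1\le j\le T$, level j is the function $M^j\ell_j$, where $\ell_j=2jx-j^2-z$. Let K be a triangle with all crossings of the lines $\ell_j=0$ in its interior.

For $a<b$ and distinct $w,w'\in(0,1)$, consider the point where $M^a\ell_a=w$ and $M^b\ell_b=w'$. As M grows, $\ell_j$ at this point tends to $-(j-a)(j-b)$. So for large M, each level $j\ge1$ other than a and b exceeds all lower levels in absolute value, and it is positive exactly when $a<j<b$.

Place each of w and w′ in any of the s gaps above the lowest constant. This gives a set $G_{a,b}$ of $s^2$ rankings. The sets are disjoint, because the nonconstant points that beat the lowest constant are exactly the levels $a,\dots,b$. Hence $\binom T2s^2\le N\le n^4$.

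Let $J=\lfloor(T-1)/(4c)\rfloor$. The sets with $k<b-a\le J$ contain at most $TJs^2\le N/(2c)$ rankings. Give each of these rankings probability c/N, and spread the remaining mass evenly over the others. This prior is c-bounded, and each chosen set has probability at least $c/(4n^2)$.

By fixing its random choices, we may assume that the algorithm is deterministic. The *default* answer prefers the lower level, and orders constants by value. On $G_{a,b}$, a question gets the default answer unless its higher level lies in [a, b]. If $b-a>k$, every correct output also has its level in [a, b].

Fix $\lambda=b-a\in(k,J]$ and put $Q=\lfloor T/(4\lambda)\rfloor-1$. Run the algorithm on default answers for at most Q questions. Each question, and the output if there is one, concerns one level. That level lies in at most 2λ intervals of length λ. So at least $T-\lambda-2\lambda(Q+1)\ge T/4$ intervals avoid all these levels.

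On those intervals the algorithm follows the default run and cannot yet have stopped, because it is exact. It therefore asks at least $Q+1\ge T/(8\lambda)$ questions. The expected cost is at least
$$\sum_{\lambda=k+1}^J\frac c{4n^2}\cdot\frac T4\cdot\frac T{8\lambda}=\Omega\Big(c\log\frac{J+1}{k+1}\Big)=\Omega\Big(c\log\frac n{ck}\Big),$$
since $(J+1)/(k+1)\ge n/(32ck)$.

For larger c, use the prior built for $n/(1024k)$. It gives $\Omega(n/k)$, and $c\log(1+\frac n{ck})=O(n/k)$. □

**Proof of Lemma 5.1.** Let $W\ge1$ bound all $|\ell_j|$, $|x-j|$ and $|y_a|$ on K. This is where the boundedness of the utility space is used. Take $M\ge50W/\eta$. Every function of level below j has absolute value at most $21WM^{2j-2}$.

For part 1, subtract from a function of level j another function of level at most j. The result is $bM^{2j}\ell_j$ plus an error of at most $38WM^{2j-1}<\eta M^{2j}$. Here b is a positive integer if the second function has a lower level, and $b=a-a'$ for two probes of level j. As $|\ell_j|\ge\eta$, the main term decides the sign.

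For part 2, if $a\ne a'$ then
$$\Big|\frac{f_{j,a}}a-\frac{f_{j,a'}}{a'}\Big|\ge\eta M^{2j-1}-2W>44WM^{2j-2}.$$
So at most one probe has absolute value at most $22WM^{2j-2}$. □

**Proof of Lemma 5.3.** We build a ranking by inserting the levels in increasing order. By Lemma 5.1(1), the insertion of an inactive level is determined by the sign of its $\ell_j$.

*Upper bound in a pocket.* On $P_i$, the order of the rulers is fixed, and by (b) so is every insertion except that of level i. Its r probes can be inserted in at most $n^r$ ways.

*Lower bound.* At x = i, the ruler values bound $s-1\ge n/2$ gaps. Choose a gap for each probe a, and let $w_a\in[-1,1]$ be its midpoint. Put
$$\alpha=2w_1-\tfrac12w_2,\qquad\beta=\tfrac12w_2-w_1.$$
Consider the point given by
$$x=i+\beta M^{1-2i},\qquad\ell_i=\alpha M^{-2i},\qquad y_a=w_a-a\alpha-a^2\beta\quad(3\le a\le r).$$
There $f_{i,a}=w_a$ for all a, and $|y_a|\le35$. For large M, the point lies in $P_i$ and in the interior of K, and every probe lies in its chosen gap. A slight move removes any ties.

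This gives at least $(n/2)^r$ rankings. In each, the probes of level i are the only probes that beat the lowest ruler. So different pockets give different rankings.

*Outside the pockets.* On $K_0$ all insertions are fixed by (a), and the rulers have at most $n^2$ orders. Elsewhere the rulers have one order. Record for each j whether it is active and, if it is not, the sign of $\ell_j$. This record is determined by the position of (x, z) relative to the 4T lines $\ell_j=\pm\eta$. Hence there are $O(T^2)$ records, and by (a) each has at most two active levels.

An active prize has at most n insertions. An active probe level j satisfies $|x-j|\ge\eta$, because the point is outside $P_j$. By Lemma 5.1(2), its insertion is described by the order of its probes, one distinguished probe, and the position of that probe. The probes better than it go to the top and the others go to the bottom. This gives at most $24\cdot4\cdot n$ insertions. Each record therefore allows $O(n^2)$ rankings. □

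**Proof of Theorem 5.4.** By averaging, it suffices to treat deterministic algorithms.

The *default* answer prefers the lower level. Within a probe level it prefers the smaller a, and it orders rulers as they are ordered for $x\ge x_0$. Consider a question whose higher level is j. By (b) and Lemma 5.1(1), it gets the default answer throughout $P_i$ unless $j=i$, or $j>T$ and $|j-T-i|\le k$. So each question can deviate from the default in at most 2k + 1 pockets.

On $P_i$, the prizes with $|j-T-i|\le k$ beat all other points. There are at least k of them, because $T\ge k$. So each point is a correct output in at most 2k + 1 pockets.

Run the algorithm on default answers for at most Q questions. In all but $(Q+1)(2k+1)$ pockets, it follows this run and either has not stopped or is wrong. By Lemma 5.3, its probability of success within Q questions is at most
$$\frac{(Q+1)(2k+1)n^r+O(T^2n^2)}{T(n/2)^r}\le\frac{48k(Q+1)}T+C_1Tn^{2-r},$$
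for an absolute constant $C_1\ge12$. Take $T=\lfloor\varepsilon n/C_1\rfloor$ if r = 3, and $T=\lfloor n/12\rfloor$ if r = 4. This gives the stated bounds. If this choice has T < k, the stated bound exceeds 1 for a suitable C, and any open set of datasets without dominated points will do.

No point dominates another. Two rulers change order in $K_0$, and every other pair changes order by (c) and Lemma 5.1(1).

Finally, perturb the points in $\mathbb R^d$, and define the pockets in U as preimages under φ. All utilities change by a uniformly small amount. The inequalities in the proof of Lemma 5.1 and the order of the rulers for $x\ge x_0$ have uniform slack. So do the finitely many gap placements and order changes used above. On $K_0$, each pair of rulers can change order only in a thin slab around its original crossing. These slabs are disjoint, so at most $n^2$ ruler orders occur. The whole argument therefore holds in a neighborhood of the dataset. □

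**Proof of Corollary 5.5.** Apply Theorem 5.4 with $\varepsilon=1/8$ and $Q+1=\lfloor n/(64Ck)\rfloor$. Success within Q questions has probability at most 1/4. An algorithm that succeeds with probability 1/2 thus asks at least Q + 1 questions with probability at least 1/4. Its expected cost is $\Omega(n/k)$.

Conversely, draw $\lceil n/k\rceil$ points independently and uniformly, and return the winner of a tournament among them. For every ranking, this succeeds with probability at least $1-1/e>1/2$. □
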